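# A SHORT PROOF OF ACCELERATED COMPOSITE RATES UNDER GRADIENT-DEPENDENT CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For convex composite problems whose smooth part satisfies $\|\nabla^2 f(x)\|\le\ell(\|\nabla f(x)\|)$, Anonymous (2026) proved that an accelerated proximal method has objective gap at most $512\,\ell(\tau_\star)R^2/(N-T)^2$ after $N>T$ iterations. Here $\tau_\star$ is the norm of $\nabla f$ at a solution and $T$ is a finite transient. We give a shorter proof, with the same algorithm, assumptions and constant, and with a transient that is no larger. The required geometry follows from one inequality, obtained by integrating along the segment between two gradients. Nonexpansiveness of the proximal map then keeps each step inside a ball where the curvature is controlled. No gradient flow or continuation argument is needed. The proof also covers the adaptive method, and it removes a local Lipschitz assumption on $\ell$ from the strongly convex result.

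**Keywords** generalized smoothness, composite optimization, acceleration, cocoercivity

## 1 INTRODUCTION

Let $f:\mathbb R^d\to\mathbb R$ be convex and of class $C^2$, let $h$ be a closed proper convex function, and consider

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x).$$

The Hessian of $f$ is bounded only by a function $\ell$ of its gradient norm. When $h=0$, an accelerated method attains the leading complexity $R\sqrt{\ell(0)/\varepsilon}$ (Tyurin, 2026). Anonymous (2026), cited below as [ACO], obtained $R\sqrt{\ell(\tau_\star)/\varepsilon}$ for general $h$, where $\tau_\star=\|\nabla f(x^\star)\|$. That result has two forms: Theorem 9 of [ACO] takes $\tau_\star$ as known, and Theorem 15 estimates it during the run. We reprove both.

The first difficulty is to turn a bound on the objective gap into a bound on the curvature near the current iterate. The original proof follows curves in the space of points, along which the gradient is unknown and must be controlled by differential inequalities. We prescribe the gradient instead, and move it along a straight line. The argument of $\ell$ is then known in advance, so one integration suffices.

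The second difficulty is an apparent circularity. The potential decreases if the step is short, while the length of the step is bounded through the potential. The original proof resolves this with a continuum of virtual steps and a first-exit argument. We bound the step directly, by comparing it with the proximal step that fixes $x^\star$.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to [ACO]. Both proofs also use the classical potential inequality, which we reprove.

| Task | Proof in [ACO] | This paper |
|---|---|---|
| The gap controls the gradient | Affine centering and a gradient flow, with its global existence and limit (Lemma 3, Theorem 4) | Inequality (2) at $(x,x^\star)$ |
| Minimizers share a gradient | Separate argument (Proposition 2) | The case of zero gap |
| Curvature near an iterate | Differential inequality with a crossing time (Lemma 5) | Sum of two copies of (2) |
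| Computable bound on $\tau_\star$ | Another differential inequality (Proposition 13) | Inequality (2) at $(x,x^\star)$ |
| The step is short | Virtual steps and first exit (Lemma 7) | Nonexpansiveness |
| Growth of the weights | Three phases, or four in the adaptive case | Inequality (8) at every step |

**Contributions.**

(1) We derive the localization and curvature estimates from a single inequality with a one-paragraph proof (Lemma 2).

(2) We prove the main theorem of [ACO] at full strength (Theorem 6). The complete proof is Appendices A.1–A.5. The same lemmas give its adaptive form (Theorem 9).

(3) As by-products, we recover the explicit convex bound for affine $\ell$ without a restriction on $\varepsilon$ (Corollary 7), and the strongly convex bound for every continuous $\ell$ (Theorem 8).

**Related work.** The algorithms, the functions $Q$, $P$ and $\rho$, the induction invariant, and the idea of measuring gradients from $\nabla f(x^\star)$ are taken from [ACO]. We assume none of its results, and we know of no other proof of its theorems. Its closest predecessor, Tyurin (2026), treats $h=0$ and also uses a continuum of virtual steps. Rudomanov et al. (2026) improve the transient for $h=0$ and affine $\ell$, relying on Tyurin's analysis for their final stage. For composite problems, Tupitsa (2026) obtains a non-accelerated rate governed by $\ell(\tau_\star)$ for affine $\ell$. Kuruzov et al. (2026) analyze a different accelerated method, based on backtracking, under curvature bounds on balls and objective levels.

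The curvature model is due to Zhang et al. (2020) and Li et al. (2023). Lemma 2 is a variable-curvature form of the classical duality between smoothness of a function and strong convexity of its conjugate (Rockafellar & Wets, 1998). Its consequences used here were known by other arguments. Besides [ACO], see Tyurin (2025, Lemma 4.3 and Corollary 4.6) for the gradient-variation bound and the integral defining $P$, and Vankov et al. (2025) for affine $\ell$. The potential inequality is standard (Tseng, 2008). So is the comparison with a fixed point of the proximal-gradient map (Combettes & Wajs, 2005), and Lu & Mei (2023) similarly confine accelerated trial points to an enlarged ball.

## 2 Composite Localization along Gradient Segments

**Assumption 1** (Gradient-dependent curvature)**.** The bound $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ holds on $\mathbb R^d$, where $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

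This assumption is in force throughout. We fix a minimizer $x^\star$ of $F$, a starting point $x_0$, and numbers $R>0$ and $\Delta_0$ with

$$\|x_0-x^\star\|\le R,\qquad F(x_0)-F^\star\le\Delta_0,\tag{1}$$

where $F^\star:=F(x^\star)$. Write $g_\star:=\nabla f(x^\star)$, $\tau_\star:=\|g_\star\|$ and $L_\star:=\ell(\tau_\star)$. Optimality means that $-g_\star\in\partial h(x^\star)$. The proofs, collected in Appendix A, use only calculus and textbook facts about strongly convex functions and proximal maps.

Let $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Lemma 2.** *For all $x,y\in\mathbb R^d$, with $p:=\nabla f(y)$ and $q:=\nabla f(x)$,*

$$D(x,y)\ge\|q-p\|^2\int_0^1\frac{t\,dt}{\ell(\|p+t(q-p)\|)}.\tag{2}$$

For constant $\ell\equiv L$, this is the cocoercivity inequality $D(x,y)\ge\|q-p\|^2/(2L)$. To state its consequences, define for $\tau,s\ge0$

$$Q_\tau(s):=\int_0^s\frac{u\,du}{\ell(\tau+u)},\qquad\rho_\tau(s):=\int_s^{2s}\frac{du}{\ell(\tau+u)}.$$

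The function $Q_\tau$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,Q_{\tau,\infty})$, where $Q_{\tau,\infty}:=\sup_sQ_\tau(s)$. Since $\ell$ is nondecreasing, $Q_\tau(s)$ is nonincreasing in $\tau$, and

$$\frac{s^2}{2\ell(\tau+s)}\le Q_\tau(s)\le\frac{s^2}{2\ell(\tau)}.\tag{3}$$

**Corollary 3.** *Let $\tau\ge\tau_\star$ and $x\in\mathbb R^d$.*

*(a) We have $F(x)-F^\star\ge D(x,x^\star)\ge Q_\tau(\|\nabla f(x)-g_\star\|)$.*

*(b) If $\|\nabla f(x)-g_\star\|\le M$ and $\|w-x\|\le\rho_\tau(M)$, then $\|\nabla f(w)-g_\star\|\le2M$, and hence $\|\nabla^2f(w)\|\le\ell(\tau+2M)$.*

By (a), $\nabla f$ equals $g_\star$ at every minimizer of $F$. Thus $\tau_\star$ does not depend on the choice of $x^\star$.

## 3 Accelerated Proximal Gradient via Nonexpansiveness

We first analyze the step that all three algorithms share. We then apply it with $\tau_\star$ known.

### 3.1 Convex objectives

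Choose $\Gamma_0>0$ with $\Gamma_0\ge2\Delta_0/R^2$. Set $A_0:=1/\Gamma_0$ and $z_0:=x_0$, and always write $\delta_k:=R^2/A_k$.

The *step with parameters* $(\tau_k,M_k)$, where $M_k>0$, is defined as follows. Put $L_k:=\ell(\tau_k+2M_k)$ and $\rho_k:=\rho_{\tau_k}(M_k)$. Let $\alpha_k$ be the largest $\alpha>0$ such that

$$\alpha\le A_k,\qquad L_k\alpha^2\le A_k+\alpha,\qquad8R\alpha\le\rho_k(A_k+\alpha).\tag{4}$$

All small $\alpha$ satisfy (4), so by continuity $\alpha_k$ exists and makes one of the three constraints tight. With $A_{k+1}:=A_k+\alpha_k$ and $\theta_k:=\alpha_k/A_{k+1}$, update

$$\begin{aligned}y_k&=x_k+\theta_k(z_k-x_k),\\ z_{k+1}&=\operatorname{prox}_{\alpha_kh}\big(z_k-\alpha_k\nabla f(y_k)\big),\\ x_{k+1}&=x_k+\theta_k(z_{k+1}-x_k).\end{aligned}\tag{5}$$

> **Algorithm 1** Accelerated method of [ACO]
>
> For $k=0,1,\dots$, take the step with $\tau_k=\tau_\star$ and $M_k=Q_{\tau_\star}^{-1}(\delta_k)$.

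In [ACO], the second constraint in (4) is written in the equivalent form $\alpha\le(1+\sqrt{1+4A_kL_k})/(2L_k)$.

The analysis maintains the invariant

$$\mathcal E_k:=A_k\big(F(x_k)-F^\star\big)+\tfrac12\|z_k-x^\star\|^2\le R^2,\qquad\|x_k-x^\star\|\le\sqrt2R.\tag{6}$$

It holds at $k=0$ by (1) and the choice of $\Gamma_0$. It implies $F(x_k)-F^\star\le\delta_k$ and $\|z_k-x^\star\|\le\sqrt2R$.

**Lemma 4.** *Suppose that (6) holds at index $k$ and that*

$$\tau_k\ge\tau_\star,\qquad\|\nabla f(x_k)-g_\star\|\le M_k,\qquad M_k^2\le2L_k\delta_k.\tag{7}$$

*Then (6) holds at index $k+1$, and $\|\nabla f(y_k)-g_\star\|\le2M_k$.*

It remains to see how fast the weights grow.

**Lemma 5.** *If $0<\lambda\le L_k$ and $M_k^2\ge2\lambda\delta_k$, then*

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\min\left\{\sqrt{\frac{A_k}{8}},\ \frac1{L_k}\sqrt{\frac{\lambda}{128}}\right\}.\tag{8}$$

These two lemmas give the main theorem.

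**Theorem 6** ([ACO, Theorem 9])**.** *Let $\Gamma_0\ge2\Delta_0/R^2$ and $\Gamma_0R^2<Q_{\tau_\star,\infty}$. There is a finite $T$, depending only on $\ell,\tau_\star,R,\Gamma_0$, such that Algorithm 1 satisfies*

$$F(x_N)-F^\star\le\frac{512\,\ell(\tau_\star)R^2}{(N-T)^2}\qquad\text{for all }N>T.\tag{9}$$

*In particular, $O(T+R\sqrt{\ell(\tau_\star)/\varepsilon})$ iterations give a gap of at most $\varepsilon$.*

Our $T$ is the first index from which $L_k\le2L_\star$ and $64L_\star A_k\ge1$ hold. Both conditions hold from the index $T_\ell$ constructed in [ACO], so $T\le T_\ell$.

For affine $\ell$, that is, under $(L_0,L_1)$-smoothness, the transient can be made explicit. The following is the bound of [ACO, Corollary 10], now for every $\varepsilon>0$.

**Corollary 7.** *In Theorem 6, let $\ell(s)=a+bs$ and $C:=1+bR$. Then $F(x_N)-F^\star\le\varepsilon$ whenever*

$$N\ge16C\log(2+\Gamma_0C^2/L_\star)+28R\sqrt{L_\star/\varepsilon}.$$

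### 3.2 Strongly convex objectives

Now let $F$ be $\mu$-strongly convex and $0<\varepsilon<\Delta_0$. Put $\Delta_j:=2^{-j}\Delta_0$ and $J:=\lceil\log_2(\Delta_0/\varepsilon)\rceil$.

> **Algorithm 2** Restarted method of [ACO]
>
> Set $\bar x_0=x_0$. For $j=0,\dots,J-1$, run Algorithm 1 from $\bar x_j$ with $R=\sqrt{2\Delta_j/\mu}$ and $\Gamma_0=\mu$. Stop as soon as $A_k\ge4/\mu$, and set $\bar x_{j+1}=x_k$.

Inequality (8) bounds the length of each stage. This yields [ACO, Theorem 11] without its hypothesis that $\ell$ is locally Lipschitz at $\tau_\star$.

**Theorem 8.** *If $2\Delta_0<Q_{\tau_\star,\infty}$, then $F(\bar x_J)-F^\star\le\varepsilon$. Algorithm 2 takes at most $(3+\sqrt{512L_\star/\mu})\,J+T_{\ell,\mu}$ steps, where $T_{\ell,\mu}$ is finite and independent of $\varepsilon$.*

## 4 Adaptive Accelerated Proximal Gradient

When $\tau_\star$ is unknown, we estimate the segment in (2) from its other endpoint. Let $c:=\|\nabla f(x)\|$ and $r:=\|\nabla f(x)-g_\star\|$. For $y=x^\star$, the argument of $\ell$ in (2) is at most $c+(1-t)r$. Substituting $u=(1-t)r$ gives

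$$F(x)-F^\star\ge D(x,x^\star)\ge P_c(r),\qquad P_c(s):=\int_0^s\frac{s-u}{\ell(c+u)}\,du.\tag{10}$$

The derivative $P_c'(s)=\int_0^sdu/\ell(c+u)$ is positive and increasing for $s>0$. Hence $P_c$ is an increasing bijection of $[0,\infty)$. As for $Q$, the value $P_c(s)$ is nonincreasing in $c$, and

$$\frac{s^2}{2\ell(c+s)}\le P_c(s)\le\frac{s^2}{2\ell(c)}.\tag{11}$$

> **Algorithm 3** Adaptive method of [ACO]
>
> Write $c_k=\|\nabla f(x_k)\|$. Set $\bar M=P_{c_0}^{-1}(\delta_0)$ and $\bar\tau=c_0+\bar M$, and initialize $\widehat\tau\leftarrow\bar\tau$.
>
> Set $\bar\delta=\delta_0$ if $\delta_0<Q_{\bar\tau,\infty}$, and $\bar\delta=Q_{\bar\tau}(\bar M)/2$ otherwise.
>
> For $k=0,1,\dots$:
>
> - If $\delta_k>\bar\delta$ (*warm step*), set $M_k=P_{c_k}^{-1}(\delta_k)$ and $\widehat\tau\leftarrow\min\{\widehat\tau,c_k+M_k\}$. Then take the step with $\tau_k=\widehat\tau$.
> - If $\delta_k\le\bar\delta$ (*regular step*), take the step with $\tau_k=\widehat\tau$ and $M_k=Q_{\tau_k}^{-1}(\delta_k)$. Then set $\widehat\tau\leftarrow\min\{\widehat\tau,\|\nabla f(y_k)\|+2M_k\}$.

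Since $\delta_k$ decreases, the test $\delta_k>\bar\delta$ selects the same iterations as the warm-start flag in [ACO].

**Theorem 9** ([ACO, Theorem 15])**.** *Let $\Gamma_0\ge2\Delta_0/R^2$. Algorithm 3 is well defined and satisfies (9) with a finite $\widehat T$ in place of $T$. In particular, $O(\widehat T+R\sqrt{\ell(\tau_\star)/\varepsilon})$ iterations give a gap of at most $\varepsilon$.*

As in [ACO], this transient is independent of $\varepsilon$ but may depend on the instance. The comparison made after Theorem 6 applies to it as well.

## 5 Conclusion

The accelerated rate under gradient-dependent curvature needs two additions to the classical analysis. Inequality (2) supplies a ball of controlled curvature around each iterate, and nonexpansiveness keeps the next step in that ball. These two facts serve the basic, restarted and adaptive methods alike. The oracle lower bounds of [ACO] are a separate result, which we have not revisited.

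**AI disclosure.** This paper was written by an AI system. Its proofs have not been checked in a proof assistant.

## A TECHNICAL PROOFS

### A.1 Proof of Lemma 2

*Proof.* For $\eta>0$, the function $\phi(w):=D(w,y)+\frac\eta2\|w-y\|^2$ is strongly convex. Hence $\nabla\phi$ is a bijection of $\mathbb R^d$, and its inverse is $C^1$ by the inverse function theorem. Put $v:=\nabla\phi(x)=q-p+\eta(x-y)$ and $w_t:=(\nabla\phi)^{-1}(tv)$ for $t\in[0,1]$. Then $w_0=y$, $w_1=x$, and

$$\frac{d}{dt}\phi(w_t)=\big\langle tv,\nabla^2\phi(w_t)^{-1}v\big\rangle\ge\frac{t\|v\|^2}{\eta+\ell(\|\nabla f(w_t)\|)}.\tag{12}$$

In particular, $\frac\eta2\|w_t-y\|^2\le\phi(w_t)\le\phi(x)$. As $\eta\downarrow0$ we have $\phi(x)\to D(x,y)$, so $\eta(w_t-y)\to0$ and

$$\nabla f(w_t)=p+tv-\eta(w_t-y)\longrightarrow p+t(q-p),$$

uniformly in $t$. Integrating (12) over $[0,1]$ and letting $\eta\downarrow0$ gives (2). □

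### A.2 Proof of Corollary 3

*Proof.* (a) The first inequality restates $h(x)-h(x^\star)\ge-\langle g_\star,x-x^\star\rangle$. For the second, let $r:=\|\nabla f(x)-g_\star\|$ and take $y=x^\star$ in (2). The argument of $\ell$ is at most $\tau+tr$, and the substitution $u=tr$ gives $Q_\tau(r)$.

(b) Let $p:=\nabla f(x)$, $q:=\nabla f(w)$ and $r:=\|q-p\|$, so that $\|p\|\le\tau+M$. Add (2) for the pairs $(w,x)$ and $(x,w)$, replacing $t$ by $1-t$ in the second. The weights $t$ and $1-t$ sum to one, so

$$r\|w-x\|\ge\langle q-p,w-x\rangle\ge r^2\int_0^1\frac{dt}{\ell(\|p+t(q-p)\|)}\ge r\int_M^{M+r}\frac{du}{\ell(\tau+u)}.$$

If $r>M$, this gives $\|w-x\|>\rho_\tau(M)$. Hence $r\le M$ and $\|q-g_\star\|\le2M$. □

### A.3 Proof of Lemma 4

*Proof.* Let $B$ be the closed ball with center $x_k$ and radius $\rho_k$. By Corollary 3(b), $\|\nabla f-g_\star\|\le2M_k$ and $\|\nabla^2f\|\le L_k$ on $B$.

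We first show that $y_k,x_{k+1}\in B$. Since $8R\theta_k\le\rho_k$, it suffices by (5) that $z_k$ and $z_{k+1}$ lie within $8R$ of $x_k$. The invariant gives $\|z_k-x_k\|\le2\sqrt2R$, so $y_k\in B$. Next, (4) and (7) give

$$\alpha_k^2M_k^2\le\frac{2A_k}{L_k}\cdot2L_k\delta_k=4R^2.$$

Optimality gives $x^\star=\operatorname{prox}_{\alpha_kh}(x^\star-\alpha_kg_\star)$, and the proximal map is nonexpansive. Therefore

$$\|z_{k+1}-x^\star\|\le\|z_k-x^\star\|+\alpha_k\|\nabla f(y_k)-g_\star\|\le\sqrt2R+2\alpha_kM_k\le(\sqrt2+4)R.$$

Thus $\|z_{k+1}-x_k\|\le(2\sqrt2+4)R<8R$, and $x_{k+1}\in B$.

The rest is the classical computation. The model $m(u):=f(y_k)+\langle\nabla f(y_k),u-y_k\rangle+h(u)$ is convex and satisfies $m\le F$. Since $x_{k+1}-y_k=\theta_k(z_{k+1}-z_k)$ and $A_{k+1}L_k\theta_k^2\le1$, Taylor's formula on $B$ gives the first line of

$$\begin{aligned}A_{k+1}F(x_{k+1})&\le A_{k+1}m(x_{k+1})+\tfrac12\|z_{k+1}-z_k\|^2\\&\le A_km(x_k)+\alpha_km(z_{k+1})+\tfrac12\|z_{k+1}-z_k\|^2\\&\le A_km(x_k)+\alpha_km(x^\star)+\tfrac12\|x^\star-z_k\|^2-\tfrac12\|x^\star-z_{k+1}\|^2.\end{aligned}$$

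The second line is convexity of $m$. The third holds because $z_{k+1}$ minimizes the $1$-strongly convex function $\alpha_km+\frac12\|\cdot-z_k\|^2$.

Using $m\le F$, we obtain $\mathcal E_{k+1}\le\mathcal E_k\le R^2$. Hence $z_{k+1}$ lies within $\sqrt2R$ of $x^\star$, and so does the convex combination $x_{k+1}$ of $x_k$ and $z_{k+1}$. □

### A.4 Proof of Lemma 5

*Proof.* Monotonicity of $\ell$ gives $\rho_k\ge M_k/L_k$. According to which constraint in (4) is tight, $\alpha_k^2/A_{k+1}$ equals

$$\frac{A_k}2,\qquad\frac1{L_k},\qquad\text{or}\qquad\frac{\rho_k^2A_{k+1}}{64R^2}\ge\frac{M_k^2}{64L_k^2\delta_k}.$$

By hypothesis, the last two are at least $\lambda/(32L_k^2)$. Now use $\sqrt{A_{k+1}}-\sqrt{A_k}\ge\alpha_k/(2\sqrt{A_{k+1}})$. □

### A.5 Proof of Theorem 6

*Proof.* Since $\delta_k$ decreases from $\delta_0<Q_{\tau_\star,\infty}$, every $M_k$ is defined, and $M_k$ and $L_k$ are nonincreasing. By (3),

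$$2L_\star\delta_k\le M_k^2\le2L_k\delta_k.$$

If (6) holds at index $k$, then the upper bound and Corollary 3(a) give (7). By Lemma 4 and induction, (6) holds for all $k$.

The lower bound gives (8) with $\lambda=L_\star$. The right-hand side of (8) is positive and nondecreasing in $k$, so $A_k\to\infty$. Hence $M_k\to0$ and $L_k\to L_\star$.

Let $T$ be the first index from which $L_k\le2L_\star$ and $64L_\star A_k\ge1$ hold. For $k\ge T$, the right-hand side of (8) is at least $1/\sqrt{512L_\star}$. Summing gives $A_N\ge(N-T)^2/(512L_\star)$, and (9) follows from $F(x_N)-F^\star\le R^2/A_N$. The sequences $A_k$ and $L_k$ depend only on $\ell,\tau_\star,R,\Gamma_0$, and therefore so does $T$. □

### A.6 Proof of Corollary 7

*Proof.* Put $\ell_k:=\ell(\tau_\star+M_k)$. We have $L_k\le2\ell_k$, $\rho_k\le M_k/\ell_k$ and, by (3), $M_k^2\le2\ell_k\delta_k$. The first and third constraints in (4) therefore give

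$$\frac{L_k\alpha_k^2}{A_{k+1}}\le\frac{L_k\rho_k^2}{32\delta_k}\le\frac18.$$

So the second constraint is never tight, and $1/\theta_k$ equals $2$ or $8R/\rho_k$. Since $1/\rho_k\le L_\star/M_k+2b$ and $M_k^2\ge2L_\star\delta_k$, in either case

$$1\le\theta_k\big(16C+6\sqrt{L_\star A_k}\big)\le16C\log\frac{A_{k+1}}{A_k}+12\sqrt{L_\star}\big(\sqrt{A_{k+1}}-\sqrt{A_k}\big).$$

Sum over $k<N$ and apply $\log u\le\sqrt u$ with $u=L_\star A_N/C^2$. This yields

$$N\le16C\log(\Gamma_0A_N)+12\sqrt{L_\star A_N}\le16C\log(\Gamma_0C^2/L_\star)+28\sqrt{L_\star A_N}.$$

For $N$ as in the statement, it follows that $A_N\ge R^2/\varepsilon$. □

### A.7 Proof of Theorem 8

*Proof.* Suppose that $F(\bar x_j)-F^\star\le\Delta_j$, as holds for $j=0$. Strong convexity gives $\|\bar x_j-x^\star\|^2\le2\Delta_j/\mu$, so stage $j$ satisfies the hypotheses of Theorem 6. By (6), it ends with a gap of at most $(2\Delta_j/\mu)(\mu/4)=\Delta_{j+1}$. Induction gives the stated accuracy.

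During stage $j$, we have $A_k\ge1/\mu$ and $L_k\le\Lambda_j:=\ell\big(\tau_\star+2Q_{\tau_\star}^{-1}(2\Delta_j)\big)$. The stage ends once $\sqrt{A_k}$ has increased by $1/\sqrt\mu$. By (8) with $\lambda=L_\star$, this takes at most $3+\Lambda_j\sqrt{128/(\mu L_\star)}$ steps. Summing over $j<J$ proves the bound with

$$T_{\ell,\mu}:=\sqrt{\frac{128}{\mu L_\star}}\sum_{j\ge0}\max\{\Lambda_j-2L_\star,0\}.$$

Since $\Lambda_j\to L_\star$, only finitely many terms are nonzero. □

### A.8 Proof of Theorem 9

*Proof.* We show by induction that each iteration starts with (6) and $\tau_\star\le\widehat\tau\le\bar\tau$. Initially, (10) gives $\|\nabla f(x_0)-g_\star\|\le\bar M$, so $\bar\tau\ge\tau_\star$. The estimate $\widehat\tau$ never increases.

In a warm step, (10) gives $\|\nabla f(x_k)-g_\star\|\le M_k$, and hence $\tau_\star\le c_k+M_k\le\tau_\star+2M_k$. Thus $\tau_k\ge\tau_\star$, and (11) gives $M_k^2\le2\ell(c_k+M_k)\delta_k\le2L_k\delta_k$. Lemma 4 applies.

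In a regular step, $\delta_k\le\bar\delta<Q_{\bar\tau,\infty}$ and $Q_{\tau_k}\ge Q_{\bar\tau}$. So $M_k$ is defined and $M_k\le Q_{\bar\tau}^{-1}(\delta_k)$. Corollary 3(a) and (3) give (7). Lemma 4 applies again, and it also yields

$$\tau_\star\le\|\nabla f(y_k)\|+2M_k\le\tau_\star+4M_k.\tag{13}$$

The update therefore keeps $\widehat\tau\ge\tau_\star$, which completes the induction.

By (6), the iterates are bounded, so $G:=\sup_kc_k$ is finite. Consequently $M_k\le\max\{P_G^{-1}(\delta_0),Q_{\bar\tau}^{-1}(\bar\delta)\}$, and $L_k$ is bounded. By (3) and (11), inequality (8) holds at every step with $\lambda=\ell(0)$. Hence $A_k\to\infty$.

It follows that all sufficiently late steps are regular and that $M_k\le Q_{\bar\tau}^{-1}(\delta_k)\to0$. By (13), $\tau_k\to\tau_\star$, so $L_k\to L_\star$. In regular steps, (3) permits $\lambda=L_\star$ in (8).

Let $\widehat T$ be the first index from which all steps are regular, $L_k\le2L_\star$, and $64L_\star A_k\ge1$. From then on, $\sqrt{A_k}$ increases by at least $1/\sqrt{512L_\star}$ per step. Together with $F(x_N)-F^\star\le R^2/A_N$, this proves (9) with $\widehat T$ in place of $T$. □
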